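# THE EFFICIENCY LIMIT FOR BLACK-BOX SIMULATION WITH HIDDEN STATES

Claude

*Autonomous unpublished manuscript*

Stopping paths early, branching them, and predicting their unsimulated cashflows all shift effort among the time steps of a simulation. This paper determines how much can be gained from all such devices together. The setting is a black-box simulator with a bounded payoff and finitely many steps of known cost. Its states can be saved and continued with fresh randomness, but are seen only through their outputs. For every such simulator, the infimum of variance times expected cost over bounded unbiased algorithms is the squared value of a convex program that compares Fisher information with cost. A single exactly unbiased algorithm, with no knowledge of the simulator, attains this value as the budget grows. In the local asymptotic minimax sense nothing does better, not even a biased algorithm that can jump to any state for free. In an example, no unfinished path predicts the payoff, yet the gain is proportional to the number of steps. The results are asymptotic in the budget and count only simulation cost.

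(*Simulation, efficiency: variance reduction, splitting. Statistics, design of experiments: adaptive nested sampling, information bounds.*)

## 1. INTRODUCTION

A simulation that generates paths one step at a time need not treat all steps alike. Glasserman and Staum (2003) found the best number of paths to carry to each step when estimating an expected sum of cashflows. They also showed that early stopping works best if the actual cashflows are replaced by fictitious ones, namely the increments of the conditional expectation of the sum.

Their analysis leaves two questions. First, the conditional expectations are unknown, and if part of the state is hidden they cannot even be written as functions of what is observed. What should take their place? Second, the allocation is optimal within one family of estimators. An algorithm could also return to old states, branch from them to find out what they are worth, and combine the results nonlinearly. What is the best that any algorithm can do?

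We address both questions for black-box simulators with finitely many steps and a bounded payoff. We need no Markov, smoothness, or identifiability assumption, and the state space may be infinite. Theorem 1 identifies the optimal product of variance and cost for each simulator. Theorem 2 shows that neither bias nor free access to arbitrary states improves the constant, in the local asymptotic minimax sense. Theorem 3 shows that one algorithm attains it asymptotically for all simulators. Thus the need to simulate earlier steps in order to reach a later one, which produces the convex hull in the solution of Glasserman and Staum, costs nothing in the limit. What remains is the cost of *seeing* what each step did.

Most earlier work optimizes within a class of estimators. This includes multilevel and randomized truncation methods (Giles 2008, Rhee and Glynn 2015) and best linear unbiased combinations (Schaden and Ullmann 2020). It also includes splitting and Russian roulette (Melas 1993, Rath et al. 2022, Gupta and Juneja 2026). Webber et al. (2020) prove a sharp lower bound for weighted ensemble methods with observed states. Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds over adaptive designs, for independent units that cannot be branched.

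The closest result we know with hidden states is that of Lee and Valiant (2021). They estimate the fraction of one type of coin in a population by drawing coins and flipping them adaptively, which is a two-step problem. Given the distributions of the biases and a cap on flips per coin, a linear program yields an estimator within a constant factor of the best adaptive algorithm. We allow any number of steps and arbitrary outputs, fix no cap in advance, and obtain the exact constant.

Our program is a relative of the design duality of Elfving (1952). The information calculus for incompletely observed data is classical; see van der Vaart (1991). The main difficulty is attainment, since information bounds in nonparametric models need not be attainable (Ritov and Bickel 1990).

Section 2 formulates the problem, and §3 treats hidden states as missing data. The main theorems are in §4. Section 5 returns to fictitious cashflows, §6 gives explicit bounds and an example, and §7 concludes. Appendix A contains the proofs and Appendix B the algorithm.

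## 2. THE STOPPING AND BRANCHING PROBLEM

There are $m$ steps with known costs $c_1,\dots,c_m>0$, and $c_*=\min_k c_k$. A *simulator* $P$ is a list of Borel functions $y_k$ on $[0,1]^k$ with values in fixed standard Borel spaces. Step $k$ draws an independent uniform input $U_k$. The *state* is then $S_k=(U_1,\dots,U_k)$ and the *output* is $Y_k=y_k(S_k)$. Any sequence of transition kernels on standard Borel spaces can be represented this way. For use in an induction, we also allow a constant output $y_0$, which is shown free of charge.

The payoff $X$ is a known bounded Borel function of $Y_1,\dots,Y_m$, such as a sum of discounted cashflows. We want $\mu(P)=\mathbf E[X]$. The outputs may contain all of the model's state variables or none of them.

A *design* grows a tree from a root in the initial, empty state. In one *move* it selects an existing node of depth $k-1<m$, pays $c_k$, and obtains a child by appending a fresh input to that node's state. It sees only the child's output. The sequence of selections is the *shape*, and the shape together with the outputs is the *transcript*. The selections and the decision to stop may depend on the transcript so far and on an independent random seed. Let $N$ be the number of moves and $W$ their total cost.

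An *algorithm* is a design together with an estimate $\xi$ computed from the transcript and seed. A design is *bounded* if $N$ has a deterministic bound, and an algorithm is bounded if $|\xi|$ has one too. The inputs cannot be read, reused, or tilted, so common random numbers and importance sampling of inputs lie outside the model.

A function $F$ of the simulator is *estimable* if some bounded algorithm has $\mathbf E_Q[\xi]=F(Q)$ for every simulator $Q$. Such an algorithm is *unbiased* for $F$. The mean $\mu$ is estimable, and so, for example, is $\mathbf{Var}[\mathbf E[X\mid S_k]]$. Define

$$\|F\|_P=\inf\sqrt{\mathbf{Var}_P[\xi]\,\mathbf E_P[W]},\tag{1}$$

where the infimum is over bounded algorithms unbiased for $F$. The algorithm may be tuned to $P$, but it must remain unbiased if the tuning is wrong. Combining independent replications of two algorithms in the best proportion shows that (1) is a seminorm. The resource allocation problem is to find $\|\mu\|_P^2$ and to attain it without knowing $P$.

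The first two lemmas show that pilot runs can do the tuning. Searching a list of algorithms is an idea familiar from Levin (1973). Here the issue is to find a countable list of *exactly* unbiased algorithms that suffices for every simulator.

**LEMMA 1.** *For each estimable $F$ there are bounded unbiased algorithms $A_1,A_2,\dots$ whose standard deviations $\sigma_j(Q)$ and expected costs $t_j(Q)$ satisfy $\inf_j\sigma_j(Q)\sqrt{t_j(Q)}=\|F\|_Q$ for every $Q$.*

**LEMMA 2.** *Let $J(n)\uparrow\infty$ be as in Appendix B, and put $\beta_n(Q)=\min_{j\le J(n)}\sigma_j(Q)\sqrt{t_j(Q)}$. For all large $n$, the two versions of the algorithm in Appendix B are bounded and unbiased for $F$. Uniformly in $Q$, they satisfy, respectively,*

$$\mathbf E_Q[W]\le n,\qquad n\mathbf{Var}_Q[\xi]\le\beta_n(Q)^2+o(1),\tag{2}$$

$$n\mathbf{Var}_Q[\xi]+\mathbf E_Q[W]/n\le2\beta_n(Q)+o(1).\tag{3}$$

## 3. HIDDEN STATES AS MISSING DATA

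A *direction* is a list $g=(g_1,\dots,g_m)$ of bounded Borel functions $g_k$ on $[0,1]^k$ with $\int g_k(s,u)\,du=0$ for all $s$. For small $\theta$, let $P_\theta$ be obtained from $P$ by giving $U_k$ the conditional density $1+\theta g_k(S_{k-1},\cdot)$. After an inverse transform of the inputs, $P_\theta$ is again a simulator.

Let $G$ be the sum, over the nodes that a design generates, of $g$ evaluated at their states. This would be the score for $\theta$ if the states were observed. The score of the transcript is its imputed value $\hat G=\mathbf E[G\mid\text{transcript}]$, and the Fisher information is $\mathbf E[\hat G^2]$. If a bounded algorithm is unbiased for $F$, then

$$F'(P;g)\triangleq\frac{d}{d\theta}F(P_\theta)\Big|_{\theta=0}=\mathbf E[\xi G]=\mathbf{Cov}[\xi,\hat G].\tag{4}$$

In particular, $\mu'(P;g)=\mathbf E[X\sum_kg_k(S_k)]$.

A *probe* from a state $s$ is a design rooted at $s$ that generates one child of $s$ and afterward works only in the subtree of that child. Within the subtree it may branch and stop adaptively. Write $I_s(g,T)$ for the information of a probe $T$ from $s$, computed with $s$ known, and $t_s(T)$ for its expected cost. The cost of reaching $s$ is not included. We shall use inequalities of the form

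$$I_s(g,T)\le\rho\,t_s(T).\tag{5}$$

The next lemma is a Fisher information counterpart of the reduction to a single coin in Lee and Valiant (2021).

**LEMMA 3.** *Suppose that a bounded design interleaves probes, each opened from a state known to the design. If (5) holds for all bounded probes from each of these states, then $\mathbf E[\hat G^2]\le\rho\,\mathbf E[W]$.*

Every design of §2 interleaves probes from the initial state. Large probes need separate control, because a single probe could consume the entire budget. Let $G_n$ and $W_n$ be the values of $G$ and $W$ after $\min(N,n)$ moves.

**LEMMA 4.** *Let $|g_k|\le\gamma$ for all $k$.*

(a) *Suppose (5) holds for all bounded probes from almost every state strictly below $s$. Then every probe from $s$ with finite expected cost satisfies, for $n\ge1$,*

$$\mathbf E[\hat G^2;N>n]\le\mathbf E[G_n^2;N>n]+\rho\,\mathbf E[W-W_n].\tag{6}$$

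(b) *Suppose (5) holds at every state for all probes with at most $2^{2^r}$ moves, where $r\ge1$ is an integer. Then it holds at every state for all bounded probes, with $\rho$ replaced by $\rho+6m\gamma^2/(rc_*)$.*

## 4. SOLUTION OF THE ALLOCATION PROBLEM

Call a direction *feasible* if no probe earns more than one unit of information per unit of cost. Precisely, for $j=0,\dots,m-1$ and almost every $s\in[0,1]^j$, we require $I_s(g,T)\le t_s(T)$ for all bounded probes $T$. Define

$$\Lambda(F,P)=\sup\{F'(P;g):g\text{ is feasible}\}.\tag{7}$$

The objective is linear in $g$, and the constraints are convex and quadratic.

**THEOREM 1.** *For every simulator $P$ and every estimable $F$, in particular for $F=\mu$,*

$$\|F\|_P=\Lambda(F,P).$$

The inequality $\|F\|_P\ge\Lambda(F,P)$ is a Cramér–Rao bound. The reverse inequality faces two obstacles. The probes in (7) start from known states, which an algorithm can neither choose nor see. Also, duality supplies only estimators that are unbiased to first order at $P$.

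The proof first finds one probe that accounts for all the variation due to the first step. The remainder has the same conditional mean at almost every state of that step, so it can be estimated from a few such states, each continued many times. The cost of reaching these states, and of running a pilot at each of them, is then negligible. Induction handles the remaining steps.

For $0<\delta<1$, let $\mathcal N_\delta(P)$ consist of the simulators obtained from $P$ by giving the inputs conditional densities with values in $[1-\delta,1+\delta]$.

**THEOREM 2.** *Fix $P$, an estimable $F$, and $\delta$. For each budget $C$, let $\xi_C$ come from an algorithm with $\mathbf E_Q[W]\le C$ for all $Q\in\mathcal N_\delta(P)$. The algorithm may be biased, unbounded, and tuned to $P$. It may also open probes from any states it names, without paying to reach them. Then*

$$\liminf_{C\to\infty}\ \sup_{Q\in\mathcal N_\delta(P)}C\,\mathbf E_Q[(\xi_C-F(Q))^2]\ge\Lambda(F,P)^2.$$

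**THEOREM 3.** *For each estimable $F$ and all large $C$, there is a bounded unbiased algorithm, independent of the simulator, with expected cost at most $C$. Its estimate $\xi_C$ satisfies, for every $P$,*

$$\lim_{C\to\infty}C\,\mathbf{Var}_P[\xi_C]=\lim_{\delta\downarrow0}\ \limsup_{C\to\infty}\ \sup_{Q\in\mathcal N_\delta(P)}C\,\mathbf{Var}_Q[\xi_C]=\Lambda(F,P)^2.$$

## 5. SIMULATED CASHFLOWS

Let $M_k=\mathbf E[X\mid S_k]$. In Glasserman and Staum (2003, Theorem 5), the optimal fictitious cashflows have partial sums $M_k$. With hidden states, even $M_1$ may not be a function of $Y_1$. Its replacement is a simulated estimate of $M_1$.

A *simulated cashflow* is a pair $(T,\varphi)$. Here $T$ is a probe from the initial state with finite expected cost $t(T)$, and $\varphi$ is a square-integrable function of its transcript with $\mathbf E[\varphi\mid S_1]=M_1$. The difficulty that it leaves to later steps is

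$$D(T,\varphi)=\sup\{\mu'(P;g)-\mathbf E[\varphi G]:g\text{ feasible},\ g_1=0\}.$$

**THEOREM 4.** *For every $P$,*

$$\|\mu\|_P=\min_{(T,\varphi)}\Big\{\sqrt{t(T)\mathbf{Var}[\varphi]}+D(T,\varphi)\Big\},\tag{8}$$

*and the minimum over simulated cashflows is attained. If $M_1$ is a function of $Y_1$, it is attained by the one-move probe with $\varphi=M_1$.*

In general the best probe is not simply the most economical estimator of $M_1$. Its noise comes from later steps, and that noise can reduce or increase the variance that those steps still have to deal with.

## 6. EFFECTIVENESS

### 6.1. Explicit Bounds

Let $v_k=\mathbf{Var}[M_k\mid S_{k-1}]$.

**COROLLARY 1.** *For every $P$,*

$$\|\mu\|_P\ge\sum_{k=1}^m\mathbf E\big[\sqrt{c_kv_k}\big],\tag{9}$$

*with equality if each $M_k$ is a function of $(S_{k-1},Y_k)$.*

*More generally, let $\kappa_1,\dots,\kappa_m$ be nonnegative Borel functions. Suppose that from almost every state $s$ at step $k-1$ there is a bounded probe $T$ with a statistic $\varphi$ such that $\mathbf E_s[\varphi\mid S_k]=M_k$ and $t_s(T)\mathbf{Var}_s[\varphi]\le\kappa_k(s)^2$. Then*

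$$\|\mu\|_P\le2\sum_{k=1}^m\mathbf E[\kappa_k(S_{k-1})].\tag{10}$$

Equality in (9) covers observed states. There the formula is the finite-horizon analogue of the optimum of Webber et al. (2020), now valid against all algorithms. It also covers cases in which neither $M_k$ nor $v_k$ can be computed from the outputs. It is enough that someone who knew the previous state could read $M_k$ from the new output.

In (10), the probe and the statistic may depend on the hidden state $s$. The term for step $k$ includes no charge for reaching that step or for finishing the path. The factor 2 does not grow with $m$.

### 6.2. A Payoff That No Unfinished Path Predicts

Take unit costs and $m\ge4$. Step 1 draws a hidden fair bit $B$, and step 2 draws a hidden fair sign. Step 3 outputs that sign if $B=1$ and a fresh fair sign if $B=0$. Nothing else is output until step $m$, which pays $X=B$. Standard simulation has variance times cost equal to $m/4$.

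No bounded unbiased algorithm without branching improves on this. Take $g_1=2B-1$ and $g_k=0$ for $k>1$, so that $\mu'(P;g)=1/2$. Since $Y_3$ is independent of $B$, the imputed score changes only when a path is completed, and then by $\pm1$. The information is therefore at most $\mathbf E[W]/m$, and (4) gives the claim.

Nor does it help to add up functions of individual paths over a tree fixed in advance. Given the bits $B_i$ at the first level, such an estimator has mean $\alpha_0+\sum_i\alpha_iB_i$, where $\alpha_i=0$ unless subtree $i$ contains a complete path. Unbiasedness for every distribution of $B$ forces $\sum_{i\ge1}\alpha_i=1$. With $n$ such subtrees, the variance is at least $1/(4n)$ and the cost is at least $nm$.

Nevertheless, $\|\mu\|_P^2\le3$ for every $m$. Run steps 1 and 2 once and step 3 twice, and let $\varphi$ be the product of the two signs. Then $\mathbf E[\varphi\mid S_1]=B$, the variance is $3/4$, and the cost is 4.

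To make this estimator unbiased for every simulator, add an independent correction. Generate one complete path, with $r$ versions of step 3 from its node at step 2. Subtract from $X$ the average product over pairs of the $r$ signs. The correction has variance $1/(r(r-1))$ and cost $m+r-1$, so

$$\|\mu\|_P\le\sqrt3+\sqrt{\frac{m+r-1}{r(r-1)}}\longrightarrow\sqrt3\qquad(r\to\infty).$$

The gain is a factor of at least $m/12$, and it comes from comparing branches with one another.

## 7. CONCLUSION

For black-box simulators with finitely many steps and bounded payoff, the program (7) gives the exact limit of allocating effort among time steps. In the limit of large budgets, there is no penalty for ignorance of the simulator, for exact unbiasedness, or for having to simulate the way to a state.

The universal algorithm establishes attainability and is not meant for direct use. Its search ignores all computation other than simulation, and the budget at which it approaches the limit depends on the simulator and may be enormous. Finite-budget guarantees and efficient ways to solve (7) for structured models remain open.

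## APPENDIX A: PROOFS

We use three standard facts throughout.

First, a design's choices depend only on the outputs and the seed. The conditional law of the states given the transcript and seed is therefore the same as if the shape had been fixed in advance. In particular, $\hat G$ is a function of the shape and outputs that does not depend on the design.

Second, $G_n$ is a martingale with bounded increments. Its imputed value $\hat G_n$ given the first $n$ moves is a martingale too. If $\mathbf E[N]<\infty$, they converge in $L^2$ to $G$ and $\hat G$.

Third, an algorithm with at most $\ell$ moves can be run inside a pre-generated complete $\ell$-ary tree of depth $m$, always taking the first unused child. Hence it almost surely avoids any given null set of states.

Fix countable algebras that generate the Borel sets of the outputs and the seed. Call a bounded algorithm *simple* if its estimate is rational, and its decisions and estimate are determined by finitely many sets of these algebras. There are countably many simple algorithms. For a fixed simulator, the finitely many decision functions and the estimate of any bounded algorithm can be approximated in probability by simple ones. The resulting simple algorithms have the same bound on moves. Run on the same tree and seed, their costs and estimates converge in $L^2$ to those of the original.

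Since $\mathbf E[\hat G^2]=\sup_\psi\mathbf E[2\psi G-\psi^2]$ over estimates $\psi$, inequality (5) holds for all bounded probes from $s$ if and only if

$$\mathbf E_s[2\psi G-\psi^2-\rho W]\le0\quad\text{for every simple probe with estimate }\psi.\tag{11}$$

In particular, the set of such states is Borel.

**PROOF OF LEMMA 1.** For a bounded algorithm with estimate $\xi$ and at most $\ell$ moves, let $\bar\xi$ be the average of $\xi$ over the seed and over all automorphisms of the complete $\ell$-ary tree. This is a function of the array of outputs. We first show that it depends only on the function $Q\mapsto\mathbf E_Q[\xi]$. The argument is a tree version of that of Halmos (1946).

Let $H$ be a bounded invariant function of the array with $\mathbf E_Q[H]=0$ for all $Q$, and fix an array $\mathbf y$. Consider the simulator that walks down a fixed tree labeled by $\mathbf y$ and outputs the labels, moving from node $v$ to its $i$th child with probability $p_{vi}$. A simulated complete tree then comes with a random map $h$ into the fixed tree.

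Let $e_j$ be the mean of $H(\mathbf y\circ h)$ when $h$ is the identity down to level $j$ and random below. By hypothesis, $e_0=0$ for all $p$. Suppose $e_j=0$ for all $p$. For each node $v$ at level $j$, $e_j$ is a homogeneous polynomial of degree $\ell$ in $(p_{v1},\dots,p_{v\ell})$, so its coefficients in these variables all vanish. By invariance, the coefficient of $\prod_{v,i}p_{vi}$ is a positive multiple of $e_{j+1}$. By induction, $H(\mathbf y)=e_m=0$.

Now fix one bounded unbiased algorithm for $F$, with estimate $\xi^0$. For each simple algorithm with estimate $\zeta$, each sufficiently large $\ell$, and each $n$, define an algorithm as follows. Average $n$ independent copies of $\zeta$, and add $\bar\xi^0-\bar\zeta$ computed on an independent complete $\ell$-ary tree. These countably many algorithms are bounded and unbiased for $F$.

Let $\xi$ be the estimate of any bounded unbiased algorithm, and fix $Q$. For large $\ell$ we have $\bar\xi^0=\bar\xi$. By Jensen's inequality, the added term has second moment at most $\mathbf E_Q[(\xi-\zeta)^2]$. Let $\zeta$ approximate $\xi$, with $\ell$ and $n$ fixed. The product of variance and cost tends to

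$$\frac{\mathbf{Var}_Q[\xi]}{n}\big(n\mathbf E_Q[W]+\text{cost of the complete tree}\big).$$

Letting $n\to\infty$ completes the proof. ∎

**PROOF OF LEMMA 2.** We use the notation of Appendix B. The final replications are independent of the pilot, so the estimate is unbiased given the pilot.

By Hoeffding's inequality, outside an event of probability $O(n^{-2})$, uniformly in $Q$, we have

$$\sigma_j\le\tilde\sigma_j\le\sigma_j+2n^{-1/10},\qquad t_j\le\tilde t_j\le t_j+2n^{-1/10}\qquad(j\le J(n)).$$

The selected index then has $\tilde\sigma_j\sqrt{\tilde t_j}\le\beta_n(Q)+o(1)$. Note that $\beta_n$ is bounded uniformly in $n$ and $Q$, because $A_1$ is bounded.

Given such a pilot, version (a) has expected final cost at most $n-n^{2/3}$ and variance at most $(1+o(1))\tilde\sigma_j^2\tilde t_j/n$. In version (b), both $n$ times the variance and $1/n$ times the expected final cost are at most $\tilde\sigma_j\sqrt{\tilde t_j}+o(1)$.

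The pilot costs $O(\sqrt n\log^2n)$. On the exceptional event, the estimate is $O(\log n)$ and the cost is $O(n^{11/10}\log^2n)$. These contributions are negligible in (2) and (3). ∎

**PROOF OF LEMMA 3.** Given the transcript, the states in different probes are independent. Thus $\hat G_n=\sum_i\hat G_n^i$, where $\hat G^i_n$ is computed from probe $i$ alone. Each move changes only one summand, so every summand is a martingale. Adding squared increments gives $\mathbf E[\hat G^2]=\sum_i\mathbf E[(\hat G^i)^2]$.

Give each probe its own independent array of inputs, and condition on the seed and on all arrays except the $i$th. If probe $i$ is opened, it is now a bounded probe from a fixed state. By (5), $\mathbf E[(\hat G^i)^2]$ is at most $\rho$ times its expected cost. Sum over $i$. ∎

**PROOF OF LEMMA 4.** (a) By $L^2$ convergence, it suffices to treat bounded probes. Let $\mathcal H$ be generated by the seed and the states of the first $n$ generated nodes. Given $\mathcal H$, the rest of the design interleaves probes from known states strictly below $s$. The conditional mean of $G$ given $\mathcal H$ and the transcript is $G_n+Z$, where $\mathbf E[Z\mid\mathcal H]=0$. By Lemma 3, $\mathbf E[Z^2\mid\mathcal H]\le\rho\,\mathbf E[W-W_n\mid\mathcal H]$. The event $\{N>n\}$ is determined both by $\mathcal H$ and by the transcript, so Jensen's inequality gives (6).

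(b) Put $K_i=2^{2^i}$. Since $K_{i-1}^2=K_i$,

$$G_{K_i}^2\le2\gamma^2K_i+2(G_{K_i}-G_{K_{i-1}})^2.$$

Also $\sum_iK_i\mathbf 1\{N>K_i\}\le2N$, and $\sum_i\mathbf E[(G_{K_i}-G_{K_{i-1}})^2]\le\gamma^2\mathbf E[N]$. Hence, for any bounded probe, some $n\in\{K_1,\dots,K_r\}$ satisfies

$$\mathbf E[G_n^2;N>n]\le\frac{6\gamma^2}{rc_*}\mathbf E[W].$$

Applying the hypothesis to the probe truncated after $n$ moves gives $\mathbf E[\hat G^2;N\le n]\le\rho\,\mathbf E[W_n]$. Suppose (5) holds with a constant $\rho'\ge\rho$ for all bounded probes from deeper states. Then (6) shows that it holds at the present state with constant $\rho'+6\gamma^2/(rc_*)$. Probes from step $m-1$ have one move, so backward induction finishes the proof. ∎

**PROOF OF THEOREM 1.** Write $\Lambda=\Lambda(F,P)$. Equation (4), Lemma 3, and the Cauchy–Schwarz inequality give $\Lambda\le\|F\|_P<\infty$.

We prove the reverse inequality by induction on $m$, for all costs, output spaces, simulators, and estimable functions. If $m=0$, then $F$ depends only on the free output and both sides vanish. For $m\ge1$, let $Q_u$ be the simulator with $m-1$ steps that remains when the first input of $Q$ is $u$. Its free output is $y_1(u)$.

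*Step 1: Linearization.* Take an averaged estimate $\bar\xi$ for $F$, as in the proof of Lemma 1. It is a symmetric function of the i.i.d. output arrays $Z_1,\dots,Z_\ell$ of the subtrees of the root. Define $\xi_1(z)=\ell\,\mathbf E_P[\bar\xi\mid Z_1=z]$ for all $z$ by integrating out the other arrays.

Under $P$, the kernel $\bar\xi-\ell^{-1}\sum_i\xi_1(Z_i)$ has constant conditional mean given $Z_1$. Its U-statistic on $n$ subtrees therefore has variance $O(n^{-2})$ under $P$ (Hoeffding 1948), and it has cost $O(n)$. So the function $Q\mapsto F(Q)-\mathbf E_Q[\xi_1(Z_1)]$ has seminorm zero at $P$.

Both $\|\cdot\|_P$ and the smaller quantity $\Lambda(\cdot,P)$ are seminorms, so subtracting this function changes neither. We may thus assume that

$$F(Q)=\int_0^1f(Q_u)\,du,$$

where $f$ is estimable for simulators with $m-1$ steps.

*Step 2: The first probe.* Let $\mathcal G$ be the convex set of directions that satisfy the feasibility constraints at steps $1,\dots,m-1$. There is no constraint from the initial state, so $g_1$ is unrestricted.

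Consider pairs $(T,\varphi)$ in which $T$ is a probe from the initial state with finite expected cost and $\varphi$ is a square-integrable function of its transcript. We allow $T$ to decline, with some probability, to make any move. Fix $L>\Lambda/c_1$ and set

$$\Phi(T,\varphi;g)=F'(P;g)-\mathbf E[\varphi G]+\frac{\mathbf E[\varphi^2]}{2L}+\frac L2\mathbf E[W].$$

We claim that one pair satisfies $\Phi\le\Lambda$ for all $g\in\mathcal G$.

First fix $g\in\mathcal G$. Let $\rho$ be the supremum of $I/t$ over bounded probes from the initial state, which is finite because $g$ is bounded. If $\rho\le1$, then $g$ is feasible, and making no move with $\varphi=0$ gives $\Phi\le\Lambda$. If $\rho>1$, then $g/\sqrt\rho$ is feasible, so

$$F'(P;g)\le\Lambda\sqrt\rho\le\Lambda+\Lambda(\rho-1)/2.$$

A bounded probe with $\varphi=L\hat G$ has $\Phi=F'(P;g)-L(I-t)/2$, and $\sup_T(I-t)\ge c_1(\rho-1)$. In both cases,

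$$\inf_{(T,\varphi)}\Phi(T,\varphi;g)\le\Lambda.\tag{12}$$

To exchange the quantifiers, we describe designs by their realization weights, as in the sequence form of a game (von Stengel 1996). For each shape $a$ of a probe, let $\nu_a$ be the law under $P$ of its outputs when the shape is fixed in advance. Given those outputs, let $\pi_a$ be the probability that the design makes the selections in $a$. Let $q_a$ be the probability that it makes them and then stops, and put $\omega_a=q_a\varphi$.

The weights $\pi_a$ and $q_a$ are nonnegative, $\pi_a$ does not depend on the last output, and

$$\pi_\emptyset=1,\qquad\pi_a=q_a+\sum_{a'}\pi_{a'},$$

where $a'$ ranges over the extensions of $a$ by one move. Conversely, any solution of these linear constraints defines a design by taking ratios. Give the families $(\pi_a,q_a,\omega_a)_a$ the product of the weak topologies of the spaces $L^2(\nu_a)$.

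In these coordinates, $\mathbf E[W_n]$, $\mathbf E[\varphi G;N\le n]$, and $\mathbf E[G_n^2;N>n]$ are continuous and linear. Moreover,

$$\mathbf E[\varphi^2;N\le n]=\sum_{|a|\le n}\int\frac{\omega_a^2}{q_a}\,d\nu_a,$$

with $0/0=0$ and $\omega^2/0=\infty$ for $\omega\ne0$. This expression is convex and, by Fatou's lemma, strongly lower semicontinuous. It is therefore weakly lower semicontinuous. The suprema over $n$, which are $\mathbf E[W]$ and $\mathbf E[\varphi^2]$, are also convex and lower semicontinuous. Since $0\le q_a\le\pi_a\le1$ and $\int\omega_a^2\,d\nu_a\le\mathbf E[\varphi^2]$, the set $\mathcal K=\{\Phi(\cdot\,;0)\le\Lambda+1\}$ is compact.

For $g\in\mathcal G$ and $n\ge1$, define the convex, lower semicontinuous function

$$\Phi_n=F'(P;g)+\mathbf E\Big[\frac{\varphi^2}{2L}-\varphi G;N\le n\Big]+\frac L2\Big(\mathbf E[W_n]-\mathbf E[G_n^2;N>n]\Big).$$

Because $\varphi^2/(2L)-\varphi\hat G\ge-L\hat G^2/2$, inequality (6) with $\rho=1$ gives $\Phi_n\le\Phi$. Since $G_n\to G$ in $L^2$, we also have $\Phi_n\to\Phi$ for each pair. Thus $\Phi(\cdot\,;g)=\sup_n\Phi_n$ is convex, and it is lower semicontinuous on $\mathcal K$.

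Now take finitely many directions in $\mathcal G$, including $0$. By separation in finite dimensions, the infimum of the maximum of finitely many convex functions equals the infimum of some convex combination of them. As $\Phi$ is affine in $g$ and $\mathcal G$ is convex, (12) shows that this infimum is at most $\Lambda$. The compact sets $\mathcal K\cap\{\Phi(\cdot\,;g)\le\Lambda+\varepsilon\}$, for $g\in\mathcal G$ and $\varepsilon>0$, therefore have the finite intersection property. A point of their intersection proves the claim.

Fix such a pair, and choose Borel versions of its rules for all possible outputs. We may set $\varphi=0$ when no move is made. With $t=\mathbf E[W]$, the claim implies

$$F'(P;g)-\mathbf E[\varphi G]\le d\triangleq\Lambda-\sqrt{t\,\mathbf E[\varphi^2]}\qquad(g\in\mathcal G).\tag{13}$$

Regard $U_1$ as drawn whether or not the probe moves. Taking $g=(g_1,0,\dots,0)$ with $g_1$ arbitrary in (13) shows that

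$$f(P_u)-\mathbf E[\varphi\mid U_1=u]\ \text{ is constant for almost all }u.\tag{14}$$

*Step 3: The remainder.* Let $\varphi_K=\varphi\mathbf 1\{N\le K,|\varphi|\le K\}$, which is the estimate of a bounded algorithm. Put $F_K(Q)=\mathbf E_Q[\varphi_K]$ and $f_K(Q_u)=\mathbf E_Q[\varphi_K\mid U_1=u]$. Then

$$\|F_K\|_P\le\sqrt{t\,\mathbf E[\varphi^2]}=\Lambda-d.\tag{15}$$

Fix $\varepsilon>0$ and choose $K_0$ with $\mathbf E[(\varphi-\varphi_{K_0})^2]\le\varepsilon^2$. The function $b=f-f_{K_0}$ is estimable for simulators with $m-1$ steps. We show that

$$\int_0^1\|b\|_{P_u}\,du\le d+\varepsilon\sqrt t.\tag{16}$$

The integrand is bounded, and it is Borel by Lemma 1.

If $g\in\mathcal G$ has $g_1=0$, then (6) with $n=1$ gives $\mathbf E[\hat G^2]\le t$. Write $g^u$ for the direction $(g_2(u,\cdot),\dots,g_m(u,\cdot))$. By (13) and the Cauchy–Schwarz inequality,

$$\int_0^1b'(P_u;g^u)\,du=F'(P;g)-\mathbf E[\varphi_{K_0}G]\le d+\varepsilon\sqrt t.\tag{17}$$

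Let $\eta>0$. By the induction hypothesis, for every $u$ there is a direction $h$ that is feasible for $P_u$ and has $b'(P_u;h)>\|b\|_{P_u}-\eta$. Regard $h$ as an element of a product of $L^2$ spaces. The set of such pairs $(u,h)$ is Borel. Indeed, essential boundedness and centering are Borel conditions, and feasibility is equivalent to the countably many inequalities obtained by integrating (11), with $\rho=1$, over dyadic boxes of states. Each of those integrals, like $b'(P_u;h)$, is Borel in $u$ and continuous in $h$.

By the Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1), a Borel subset of $[0,1]\times\mathsf H$, with $\mathsf H$ Polish and all sections nonempty, has a Lebesgue measurable selection. Take such a selection $u\mapsto h^u$, replace $h^u$ by zero where its essential bound exceeds $M$, and choose a bounded, centered, jointly Borel version. This defines a direction $g\in\mathcal G$ with $g_1=0$. Apply (17), and let $M\to\infty$ and then $\eta\to0$. This proves (16).

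*Step 4: Exact unbiasedness.* For $K>K_0$ and large $n$, consider the following algorithm. Generate one child of the root. From that child, run version (b) of Appendix B for the function $b$. Independently, run the continuation of $T$ from the same child $\lceil\varepsilon n\rceil$ times, each with a fresh seed and truncated as in the definition of $\varphi_K$. Let $\xi$ be the estimate of $b$ minus the average of the resulting values of $\varphi_K-\varphi_{K_0}$.

For every $Q$, the conditional mean of $\xi$ given $U_1=u$ is $f(Q_u)-f_K(Q_u)$. The algorithm is thus bounded and unbiased for $F-F_K$.

Under $P$, (14) shows that this conditional mean is a constant plus $\mathbf E[\varphi-\varphi_K\mid U_1]$. Its variance is at most $\mathbf E[(\varphi-\varphi_K)^2]$. Also $\mathbf E[(\varphi_K-\varphi_{K_0})^2]\le\varepsilon^2$, and each continuation has expected cost at most $t$. By (3),

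$$\begin{aligned}2\|F-F_K\|_P&\le n\mathbf{Var}[\xi]+\mathbf E[W]/n\\&\le2\int_0^1\beta_n(P_u)\,du+\varepsilon(1+t)+o(1)+n\,\mathbf E[(\varphi-\varphi_K)^2].\end{aligned}$$

Here $\beta_n$ refers to $b$, and the $o(1)$ term tends to zero as $n\to\infty$ and does not depend on $K$.

Let $K\to\infty$ with $n$ fixed. Then let $n\to\infty$, using bounded convergence and (16), and finally let $\varepsilon\to0$. We obtain $\limsup_K\|F-F_K\|_P\le d$. Together with (15) and the triangle inequality, this gives $\|F\|_P\le\Lambda$. ∎

**PROOF OF THEOREM 2.** Fix a feasible $g$ with $|g_k|\le\gamma$, and fix $\varepsilon>0$.

Call a state exceptional if its constraint fails, or if the constraint fails on a nonnull set of its descendants at some step. Exceptional states form a null set at each step, and almost no descendant of a nonexceptional state is exceptional. Set $g$ to zero strictly below each exceptional state. This leaves $F'(P;g)$ unchanged, and the constraints now hold at every state.

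At $P_\theta$, the score for $\theta$ is generated by the direction with components $g_k/(1+\theta g_k)$. These are bounded by $2\gamma$ for small $\theta$. Lemmas 3 and 4 apply under $P_\theta$ as well. Choose $r$ with $24m\gamma^2/(rc_*)\le\varepsilon$.

For probes with at most $2^{2^r}$ moves, the likelihood ratio tends to one and the score converges as $\theta\to0$, uniformly over states, probes, and outcomes. Their information and expected cost therefore converge uniformly too. Every probe costs at least $c_*$. Hence, for sufficiently small $\eta$ and all $|\theta|\le\eta$, these probes satisfy (5) under $P_\theta$ with $\rho=1+\varepsilon$, and $P_\theta\in\mathcal N_\delta(P)$.

By Lemmas 4(b) and 3, the first $n$ moves of the given algorithm have Fisher information $I_n(\theta)\le(1+2\varepsilon)C$, for every $n$.

We use the van Trees inequality (Gill and Levit 1995). For a regular model with information $I_n(\theta)$, a smooth target $\tau(\theta)$, and the prior density $\lambda(\theta)=\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$, every estimator has Bayes mean squared error at least

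$$\frac{\big(\int\tau'\lambda\,d\theta\big)^2}{\int I_n\lambda\,d\theta+\pi^2/\eta^2}.$$

Here $\tau(\theta)=F(P_\theta)$ is a polynomial. The likelihood of the seed and the first $n$ moves is a polynomial in $\theta$ with bounded coefficients, and it is bounded away from zero, so the inequality applies.

By martingale convergence, the Bayes risk given the first $n$ moves decreases to the Bayes risk given the whole run. The lower limit in the theorem is therefore at least $(\int\tau'\lambda\,d\theta)^2/(1+2\varepsilon)$. Let $\eta\to0$ and $\varepsilon\to0$, and take the supremum over $g$. ∎

**PROOF OF THEOREM 3.** Use version (a) of Appendix B with $n=\lfloor C\rfloor$. By (1) and Theorem 1, $C\,\mathbf{Var}_P[\xi_C]\ge\Lambda(F,P)^2$. By (2), for every $j$,

$$\limsup_{C\to\infty}\sup_{Q\in\mathcal N_\delta(P)}C\,\mathbf{Var}_Q[\xi_C]\le\sup_{Q\in\mathcal N_\delta(P)}\sigma_j(Q)^2t_j(Q).$$

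Since $A_j$ is bounded, its likelihood ratio tends uniformly to one as $\delta\to0$. The right side thus tends to $\sigma_j(P)^2t_j(P)$. Take the infimum over $j$ and apply Lemma 1 and Theorem 1. ∎

**PROOF OF THEOREM 4.** Apply (6) with $n=1$, and apply Jensen's inequality on $\{N=1\}$. For any $g\in\mathcal G$ and any bounded probe from the initial state, this gives

$$I\le\mathbf E[g_1^2]+t-c_1.\tag{18}$$

In particular, replacing $g_1$ by zero preserves feasibility. For a simulated cashflow, this replacement does not change $\mu'(P;g)-\mathbf E[\varphi G]$, because $\mathbf E[\varphi\mid S_1]=M_1$. For feasible $g$ we also have $\mathbf E[\varphi G]\le\sqrt{t(T)\mathbf{Var}[\varphi]}$. Hence every simulated cashflow gives a value of at least $\Lambda(\mu,P)$ in (8).

The function $\mu$ already has the form obtained in Step 1 of the proof of Theorem 1, so Step 2 gives a pair satisfying (13) and (14). Let $p$ be the probability that its probe moves. If $p>0$, condition the probe on moving, and replace $\varphi$ by $p\varphi$ plus a suitable constant. The result is a simulated cashflow with the same $\mathbf E[\varphi G]$, with cost $t/p$, and with variance at most $p\,\mathbf E[\varphi^2]$. By (13), its value is at most $\Lambda(\mu,P)$. If $p=0$, then $M_1$ is constant, and the one-move probe with $\varphi=M_1$ has value at most $\Lambda(\mu,P)$. Theorem 1 now gives (8).

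Finally, suppose $M_1$ is a nonconstant function of $Y_1$, and take the one-move probe with $\varphi=M_1$. By (18), a feasible direction with $g_1=0$ stays feasible when $g_1$ is replaced by $\sqrt{c_1/v_1}\,(M_1-\mu)$. Thus $\Lambda(\mu,P)\ge\sqrt{c_1v_1}+D(T,\varphi)$, and this pair is a minimizer. If $M_1$ is constant, the pair has value $D(T,\varphi)\le\Lambda(\mu,P)$ and is again a minimizer. ∎

**PROOF OF COROLLARY 1.** We have $\mu'(P;g)=\sum_k\mathbf E[(M_k-M_{k-1})g_k]$. Take $g_k=\sqrt{c_k/(v_k+\varepsilon)}\,(M_k-M_{k-1})$. Then $\mathbf E[g_k^2\mid S_{k-1}]\le c_k$, so every bounded probe has $I\le\mathbf E[G^2]\le t$. Letting $\varepsilon\to0$ proves (9).

Now let $g$ be any feasible direction. The constraint for the one-move probe says that $\mathbf E_s[\mathbf E_s[g_k\mid Y_k]^2]\le c_k$ for almost every $s$. If $M_k$ is a function of $(S_{k-1},Y_k)$, it follows that $\mathbf E_s[(M_k-M_{k-1})g_k]\le\sqrt{c_kv_k}$. Theorem 1 then gives equality in (9).

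For (10), let $G^+=G-g_k(S_k)$ be the part of the probe's score that comes from below its first node. Then

$$\mathbf E_s[(M_k-M_{k-1})g_k]=\mathbf{Cov}_s[\varphi,G]-\mathbf{Cov}_s[\varphi,G^+].$$

The imputed values of $G$ and $G^+$ both have second moment at most $t_s(T)$, the first by feasibility and the second by (6) with $n=1$. Each covariance is therefore at most $\kappa_k(s)$ in absolute value. Integrate, sum over $k$, and apply Theorem 1. ∎

## APPENDIX B: ALGORITHM

The inputs are an integer $n$ and the list $A_1,A_2,\dots$ of Lemma 1.

*Step 1.* Let $J(n)$ be the largest integer $J\le\log n$ such that the deterministic bounds on the costs and absolute estimates of $A_1,\dots,A_J$ are at most $\log n$.

*Step 2.* Run each of $A_1,\dots,A_{J(n)}$ independently $\lceil\sqrt n\rceil$ times. Let $\tilde\sigma_j$ be the sample standard deviation plus $n^{-1/10}$. Let $\tilde t_j$ be the average cost plus $n^{-1/10}$.

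*Step 3.* Choose the first $j$ that minimizes $\tilde\sigma_j\sqrt{\tilde t_j}$.

*Step 4.* Discard the pilot runs and return the average of fresh runs of $A_j$. The number of runs is

(a) $\lfloor(n-n^{2/3})/\tilde t_j\rfloor$ in the version with expected budget $n$, or

(b) $\big\lceil n\tilde\sigma_j/\sqrt{\tilde t_j}\,\big\rceil$ in the version used to prove Theorem 1.
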